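# Few Trees Suffice: Sharp Finite-$M$ Bias Bounds for Residual Variance Estimation with Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric prediction intervals for Random Forests need an estimate of the residual variance, which in practice is computed from a finite number $M$ of trees. The available bound on the resulting bias has order $\log(n)/M$ and requires Gaussian errors and a bounded regression function. Here the bias is shown to be $O(1/M)$ uniformly in the sample size $n$ whenever $\mathbb E[Y^2\log^+|Y|]<\infty$. This holds for every axis-parallel splitting rule, tree depth and covariate distribution. If the infinite forest is consistent, the Out-of-Bag variance estimator is then consistent however slowly $M$ grows with $n$. With $p\ge5$ covariates, the moment condition is also necessary for this conclusion. For Gaussian errors, $\log n$ is replaced by $\log\min\{n,p\}$, and the exact worst-case leading constant is determined. A corrected estimator without any finite-$M$ bias and valid prediction intervals are derived as well.

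## 1. Introduction

The Random Forest [1] averages randomized regression trees grown on resamples of the data. Much of its theory, including the consistency theorems of [2], concerns the idealized forest with infinitely many trees. The same is true of the work of Ramosaj and Pauly [3], who proved that Out-of-Bag residuals of a consistent forest estimate the residual variance $\sigma^2$ consistently. These residuals are also the basis of the prediction intervals in [4] and [5]. To apply such results to a forest that can be computed, the error caused by stopping at $M$ trees has to be controlled.

For Gaussian errors and a bounded regression function $m$, Scornet [6, Theorem 3.3] bounded the difference between the risks of the finite and the infinite forest by
$$
\frac8M\Big(\|m\|_\infty^2+\sigma^2(1+4\log n)\Big).\tag{1}
$$
Ramosaj [5, Theorem 1] stated a bound of the same form for the finite-$M$ bias of the Out-of-Bag variance estimator, and corrected the estimator by subtracting an estimate of that bound. Both estimators are shown there to be consistent when first $M\to\infty$ and then $n\to\infty$. Related work estimates the Monte Carlo error of an ensemble from the data [7, 8] or extrapolates its risk in $M$ [9]. To the author's knowledge, the logarithm in (1) has not been removed for trees of arbitrary depth whose cuts depend on the responses.

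That logarithm comes from bounding a tree by the largest response in the sample. It is easy to avoid when the cuts ignore the responses. A deep adaptive tree, however, might place each extreme response alone in a large leaf. This work quantifies how far axis-parallel cuts allow that, and improves [5, Theorem 1] in three respects.

1. The bias bound becomes independent of $n$. Normality and boundedness are replaced by $\mathbb E[Y^2\log^+|Y|]<\infty$.
2. The sequential limit is replaced by an arbitrary joint limit, and the correction is made exact.
3. The moment condition and, in the Gaussian case, the leading constant are shown to be optimal.

The main tool is an inequality for adaptive trees that plays the role of Stone's lemma for nearest neighbours [10].

Section 2 fixes the model. Section 3 describes the forests and states the main theorem, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the Supplement.

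## 2. Model Framework and Valid Prediction Intervals

Let $Z_i=(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i=0,\dots,n$, be iid with $n\ge2$. The training set is $\mathcal D_n=\{Z_1,\dots,Z_n\}$, and
$$
Y_i=m(X_i)+\epsilon_i,\qquad \mathbb E[\epsilon_i\mid X_i]=0,\qquad \sigma^2=\mathbb E[\epsilon_i^2]>0,\qquad \mathbb E[Y_i^2]<\infty .\tag{2}
$$
The law $\mu$ of $X$ is arbitrary, and $\epsilon$ may depend on $X$ unless stated otherwise. The risk of an estimator $\widehat m$ is $R(\widehat m)=\mathbb E[(\widehat m(X_0)-m(X_0))^2]$. The following terminology is that of [4, 5].

**Definition 1.** An interval $\mathcal C_{n,1-\alpha}$ is *asymptotically type-I valid* if $\mathbb P[Y_0\in\mathcal C_{n,1-\alpha}]\to1-\alpha$. It is *asymptotically type-II valid* if $\mathbb P[Y_0\in\mathcal C_{n,1-\alpha}\mid\mathcal D_n]\to1-\alpha$ in probability.

Two forms of interval are considered:
$$
\big[\widehat m(X_0)-z_{1-\alpha/2}\widehat\sigma,\ \widehat m(X_0)+z_{1-\alpha/2}\widehat\sigma\big],\tag{3}
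$$
$$
\big[\widehat m(X_0)+\widehat D_{\alpha/2},\ \widehat m(X_0)+\widehat D_{1-\alpha/2}\big].\tag{4}
$$
Here $z_\alpha$ is a standard normal quantile and $\widehat D_\alpha$ is an empirical quantile of the residuals.

## 3. Random Forest Regression

Call $\{x:x_j\le z\}$ and $\{x:x_j<z\}$, with $z\in[-\infty,\infty]$, *lower half-spaces* in direction $j$. A *cut* divides a cell into its parts inside and outside a lower half-space. A *tree partition* arises from $\mathbb R^p$ by finitely many successive cuts, and its cells are the *leaves*.

**Definition 2.** An *axis-parallel forest* consists of $M$ trees, each generated as follows with independent randomization.

- Draw $a_n\ge1$ indices uniformly from $\{1,\dots,n\}$, either with replacement ($a_n\le n$) or without replacement ($a_n<n$).
- Choose a tree partition by any measurable rule that uses the drawn observations and an independent seed. The rule may depend on $n$.
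- In each leaf, predict the mean of the drawn responses in it, counted with multiplicity. An empty leaf predicts $0$.

This includes Breiman's forest for every choice of $m_{try}$, depth and node size.

Let $T$ be a generic tree, $m_{n,M}$ the average of the $M$ trees, and $m_{n,\infty}(x)=\mathbb E[T(x)\mid\mathcal D_n]$. A given index is left out of a tree with probability $\pi_n=(1-1/n)^{a_n}$ or $\pi_n=1-a_n/n$, respectively. Thus the number $B_i$ of trees that leave out $i$ is $\mathrm{Bin}(M,\pi_n)$.

The average of these $B_i$ trees at $X_i$ is $m^{OOB}_{n,M}(X_i)$, taken to be $0$ if $B_i=0$. As $M\to\infty$ it converges to $m_n^{(i)}(X_i)$, where
$$m_n^{(i)}(x)=\mathbb E[T(x)\mid\mathcal D_n,\ i\text{ is not drawn}].$$

### 3.1. Consistent Residual Variance Estimators

With $\widehat\epsilon_i=Y_i-m^{OOB}_{n,M}(X_i)$, define
$$
\widehat\sigma^2_{n,M}=\frac1n\sum_{i=1}^n\widehat\epsilon_i^{\,2},\qquad
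\widehat\sigma^2_{n,\infty}=\frac1n\sum_{i=1}^n\big(Y_i-m_n^{(i)}(X_i)\big)^2,\qquad
b_{n,M}=\mathbb E[\widehat\sigma^2_{n,M}-\widehat\sigma^2_{n,\infty}].
$$
In [5] the residuals of the infinite forest are centered. The uncentered version is used here because it is the limit of $\widehat\sigma^2_{n,M}$, so that the *finite-$M$ bias* $b_{n,M}$ reflects only the number of trees.

For $B_i\ge2$, let $s_i^2$ be the sample variance, with divisor $B_i-1$, of the Out-of-Bag tree predictions at $X_i$. For $M\ge2$ put
$$
\widetilde\sigma^2_{n,M}=\frac1{n\,\mathbb P[B_1\ge2]}\sum_{i:\,B_i\ge2}\Big(\widehat\epsilon_i^{\,2}-\frac{s_i^2}{B_i}\Big).
$$
This correction follows the same principle as those in [7, 9].

**Assumptions.** Each of the following is used only where it is named.

- **(C1)** The infinite forest is consistent: $R(m_{n,\infty})\to0$.
- **(C2)** $\inf_n\pi_n>0$.
- **(C3)** $\mathbb E[Y^2\log^+|Y|]<\infty$.
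- **(C4)** $m$ is bounded, and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$.

Condition (C1) is assumption (A4) of [5]. It holds in the settings of [2] but can fail for deep bootstrap forests [11]. The bias bound below does not need it. Condition (C2) is automatic for the bootstrap, where $\pi_n\ge1/4$. Condition (C4) underlies (1) and implies (C3).

Finally, set
$$
\Gamma_n=\mathbb E\Big[Y^2\log\Big(e+\min\Big\{\frac{Y^2}{\mathbb E[Y^2]},\,a_n\Big\}\Big)\Big],\qquad
\Lambda(q)=2\log q+2\log(7+\log q)+10 .
$$
Under (C3), $\sup_n\Gamma_n<\infty$. Under (2) alone, $\Gamma_n=o(\log n)$ by dominated convergence.

**Theorem 1.** *Consider model (2) and any axis-parallel forest. Let $H_n=84\,p\,\Gamma_n$. Under (C4) one may take instead*
$$
H_n=\Big(\|m\|_\infty+\sigma\sqrt{\Lambda(\min\{a_n,p\})}\Big)^2 .
$$

*(i) For all $n\ge2$ and $M\ge1$,*
$$
b_{n,M}\le\frac{H_n}{\pi_nM}\min\Big\{2,\ 1+\frac3{\pi_nM}\Big\},\qquad
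0\le R(m_{n,M})-R(m_{n,\infty})\le\frac{H_n}M .
$$
*In particular, under (C2) and (C3) both bounds are $O(1/M)$ uniformly in $n$.*

*(ii) If (C1) holds and $\pi_n\min\{M_n,n\}/H_n\to\infty$, then $\widehat\sigma^2_{n,M_n}\to\sigma^2$ in $L_1$. Under (C1)–(C3) this covers every sequence $M_n\to\infty$. Under (C1) and (C2) alone it covers every $M_n\ge c\log n$ with $c>0$.*

*(iii) For every $M\ge2$, $\mathbb E[\widetilde\sigma^2_{n,M}\mid\mathcal D_n]=\widehat\sigma^2_{n,\infty}$. Under the conditions of (ii), $\widetilde\sigma^2_{n,M_n}\to\sigma^2$ in $L_1$.*

The theorem rests on the next inequality. For a measurable $g\ge0$, let $T_g$ have the same partition as $T$, with $g(Z_i)$ in place of $Y_i$ in the leaf means.

**Proposition 1.** *For every axis-parallel forest and every $\lambda>0$, with $G=g(Z_0)$,*
$$
\mathbb E[T_g(X_0)]\le12p\lambda+24p\,\mathbb E\big[G\big(3+\log^+\min\{G/\lambda,a_n\}\big)\big].
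$$
*The same bound holds conditionally on a given index not being drawn.*

Theorem 1 yields prediction intervals with no requirement on how fast the number of trees grows.

**Corollary 1.** *Assume (C1)–(C3), let $M_n\to\infty$, and take $\widehat m=m_{n,M_n}$. Let $\epsilon$ be independent of $X$ with a continuous distribution function. Then (4), computed from the $\widehat\epsilon_i$, is asymptotically type-I and type-II valid. If $\epsilon$ is Gaussian, so is (3), with $\widehat\sigma^2=\widehat\sigma^2_{n,M_n}$ or $\widehat\sigma^2=\max\{\widetilde\sigma^2_{n,M_n},0\}$.*

**Remark 1.** The corrected estimator of [5] is at least $(32\log(n)/M-1)\,\widehat\sigma^2_{n,M}$. Under (C1)–(C3) it therefore diverges in probability when $M_n\to\infty$ and $M_n=o(\log n)$. Both estimators in Theorem 1 are consistent in this range.

## 4. Sharpness of the Bounds

The three parts of the next theorem concern the Gaussian constant, the moment condition and the order $1/M$.

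**Theorem 2.** *The following hold for both resampling schemes.*

*(i) Let $X$ be uniform on $[0,1]^p$, let $m=0$, and assume (C4). As $\min\{a_n,p,\pi_nM\}\to\infty$,*
$$
\sup b_{n,M}=(2+o(1))\,\frac{\sigma^2\log\min\{a_n,p\}}{\pi_nM},
$$
*where the supremum is over all rules in Definition 2.*

*(ii) Let $p\ge5$ and $m=0$. Let $\epsilon$ be independent of $X$, with any centered law of finite variance such that $\mathbb E[\epsilon^2\log^+|\epsilon|]=\infty$. Assume (C2), and let $a_n\to\infty$ take every large integer value. Then there are a law $\mu$ with a positive density on $[0,1]^p$, an axis-parallel forest satisfying (C1), and a sequence $M_n\to\infty$ such that*
$$\limsup_{n\to\infty} b_{n,M_n}=\infty .$$
*In particular, $\widehat\sigma^2_{n,M_n}$ is not $L_1$-consistent.*

*(iii) Let $\mu$ have a density on $[0,1]^p$ that is bounded away from $0$ and $\infty$. Let $m$ be continuous and $\mathbb P[\epsilon=0]=0$. There is $c>0$ such that every axis-parallel forest with exactly one distinct drawn observation per leaf satisfies*
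$$\mathbb E[\widehat\sigma^2_{n,M}]-\sigma^2\ge c\,\pi_n/M\qquad\text{for all }n\text{ and }M.$$

By (i), the factor $\log n$ has the right worst-case order only when $a_n$ and $p$ both grow at least polynomially in $n$.

Part (ii) applies, for instance, to the usual bootstrap $a_n=n$. Together with Theorem 1 it gives a characterization for $p\ge5$ and errors independent of $X$. The estimator is $L_1$-consistent for all designs, all bounded $m$, all forests satisfying (C1) and all $M_n\to\infty$ **if and only if** $\mathbb E[\epsilon^2\log^+|\epsilon|]<\infty$.

Part (iii) applies to Breiman's fully grown trees and shows that $M_n\to\infty$ cannot be dropped.

## 5. Conclusions

Under (C2) and (C3), the number of trees needed to bring the finite-$M$ bias below a given level does not depend on the sample size. For Gaussian errors it grows at most logarithmically in the number of covariates. By the risk bound in Theorem 1(i), any $L_2$-consistency theorem for an infinite forest as in Definition 2 also holds, under (C3), for any diverging number of trees.

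The examples in Theorem 2(i) and (ii) use specially constructed splitting rules. Whether finite variance alone suffices for the CART criterion is not decided here, nor is the optimal moment condition for $p\le4$.

## Supplement: Proofs

Write $a=a_n$ and $\pi=\pi_n$. Let $\mathbb P^*$ and $\mathbb E^*$ denote conditioning on the event that the generic tree does not draw index $1$. Under $\mathbb P^*$ the tree draws from the other $n-1$ observations by the same scheme.

Let $d$ be the number of distinct drawn indices and $N_1,\dots,N_d$ their multiplicities. Given the indices, the corresponding $d$ observations are iid. Whenever we condition on the indices, these observations are relabelled $Z_1,\dots,Z_d$.

### S.1. Two auxiliary lemmas

**Lemma 1.** *Under both $\mathbb P$ and $\mathbb P^*$,*
$$
\mathbb E\Big[\frac ad\Big]\le\mathbb E\Big[\frac1a\sum_iN_i^2\Big]\le2,\qquad \mathbb E\Big[\frac1d\sum_iN_i^2\Big]\le5 .
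$$

*Proof.* Without replacement, $d=a$ and all $N_i=1$. With replacement, the Cauchy–Schwarz inequality gives $a/d\le a^{-1}\sum N_i^2$, and then
$$\frac1d\sum N_i^2\le\Big(\frac1a\sum N_i^2\Big)^2\le\frac1a\sum N_i^3 .$$
The expectation of $a^{-1}\sum N_i^{r+1}$ is the $r$-th moment of the multiplicity of the first drawn index. That multiplicity is $1+\mathrm{Bin}(a-1,1/n')$ with $n'\in\{n,n-1\}$. Its mean is at most $2$ and its variance is at most $1$. ∎

A *box* is a product of intervals, possibly empty or unbounded. Let $\mathcal U_k$ be the class of sets $\bigcup_{l=1}^k(A_l\cap Q_l)$, where $A_1,\dots,A_k$ is a tree partition and the $Q_l$ are boxes.

Every union of at most $k$ leaves of a tree partition, of whatever size, belongs to $\mathcal U_k$. To see this, apply the cut at the last common ancestor of the selected leaves, and repeat on each side. This gives a tree partition with one selected leaf in each cell, and each leaf is a box. Trivial cuts bring the number of cells up to $k$.

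For iid $X_1,\dots,X_d$ with law $\mu$, let $\#U$ be the number of indices $i$ with $X_i\in U$, and put
$$
\Psi_k=\sup_{U\in\mathcal U_k}\frac{d\,\mu(U)}{\max\{k,\#U\}} .
$$
Each set in $\mathcal U_k$ is a pointwise limit of such sets with rational thresholds. The supremum can therefore be taken over a countable class.

**Lemma 2.** *For $1\le k\le d$ and $t\ge0$,*
$$\mathbb P\big[\Psi_k>18p+6p\log(d/k)+2t\big]\le e^{-t}.$$

*Proof.* First we bound the number $S$ of subsets that $\mathcal U_k$ can pick out of $2d$ given points. As in the recursive count of [12], a cut is described by the number of points on each side.

Carve $A_l\cap Q_l$ out of $A_l$ by $2p$ further cuts, in a fixed order of directions and sides. This gives a tree partition with $K=(2p+1)k$ cells. There are at most $(4p)^{k-1}$ choices for its shape and directions.

The lower half-spaces in one direction are nested. Hence the way a cut divides the points of a cell is determined by its direction and by the number of points on its lower side. Working down from the root, the $K$ final cell counts therefore determine the cell of every point. Since $1+2d/K\le5d/(3k)$,
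$$
2S\le(4p)^k\binom{2d+K}{K}\le(4p)^k\Big(\frac{5e}3\cdot\frac dk\Big)^{3pk}\le\exp\big\{6pk+3pk\log(d/k)\big\}.\tag{5}
$$
The last step uses $4p\le4^p$ and $\log4+3\log(5e/3)<6$.

Next we use the double sampling argument of [13, 14]. Let $s\ge1$ be an integer, and let $\#'U$ count an independent sample $X_1',\dots,X_d'$. If $\Psi_k>s$, some $U$ has $d\mu(U)>s\max\{k,\#U\}$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [15]. Consequently,
$$
\mathbb P[\Psi_k>s]\le2\,\mathbb P\big[\#'U\ge s\max\{k,\#U\}\text{ for some }U\in\mathcal U_k\big].
$$

Condition on the $2d$ points and swap each pair $X_i,X_i'$ independently with probability $1/2$. For a fixed subset, $r=\#U+\#'U$ does not change. The event above requires $r\ge sk$ and $\#'U-\#U\ge r(s-1)/(s+1)$. This difference is a sum of at most $r$ independent signs, so Hoeffding's inequality bounds the probability by
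$$\exp\Big\{-\frac r2\Big(\frac{s-1}{s+1}\Big)^2\Big\}\le e^{-k(s-4)/2}.$$
A union bound and rounding give $\mathbb P[\Psi_k>s]\le2Se^{-k(s-5)/2}$ for all real $s\ge1$. For $s=18p+6p\log(d/k)+2t$, this is at most $e^{-kt}$ by (5). ∎

### S.2. Proof of Proposition 1

Condition on the drawn indices. Let $A(X_i)$ be the leaf containing $X_i$, and let $v_i=\mu(A(X_i))/\#A(X_i)$. The total multiplicity in a leaf $A$ is at least $\#A$, so
$$
\int T_g\,d\mu\le\sum_{i=1}^dv_iN_i\,g(Z_i).\tag{6}
$$
We bound the right side in two ways.

*First bound.* Let $v_{(k)}$ be the $k$-th largest of the $v_i$. Let $U$ be the union of the leaves containing the $k$ points with the largest $v_i$. Then $U\in\mathcal U_k$, $\#U\ge k$ and $\mu(U)\ge v_{(k)}\#U$. Hence $d\,v_{(k)}\le\Psi_k$, however the partition was chosen.

Write $\Psi_k=12p(3/2+y_k)$. By Lemma 2, $y_k$ is stochastically dominated by $\frac12\log(d/k)+W/6$, where $W$ is standard exponential. Thus
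$$
\frac1d\sum_{k=1}^d\mathbb E[e^{y_k-1}]\le\frac6{5e}\cdot\frac1d\sum_{k=1}^d\sqrt{\frac dk}\le\frac{12}{5e}<1 .
$$
Young's inequality gives $yu\le\lambda e^{y-1}+u\log^+(u/\lambda)$ for real $y$ and $u\ge0$. Apply it with $y=y_k$ and $u=N_ig(Z_i)$, where $v_i$ has rank $k$. The conditional expectation of (6) is then at most
$$
12p\lambda+\frac{12p}d\sum_{i=1}^dN_i\,\mathbb E\Big[G\Big(\frac32+\log N_i+\log^+\frac G\lambda\Big)\Big].
$$
Now use $N_i(3/2+\log N_i)\le N_i^2+N_i/2$, and average over the indices with Lemma 1:
$$
\mathbb E[T_g(X_0)]\le12p\lambda+24p\,\mathbb E\big[G\big(3+\log^+(G/\lambda)\big)\big].\tag{7}
$$

*Second bound.* Let $\Psi_1^{(i)}$ be $\Psi_1$ computed after replacing $X_i$ by an independent copy. The replacement cannot increase the count in $A(X_i)$, so $d\,v_i\le\Psi_1^{(i)}$. The variable $\Psi_1^{(i)}$ is independent of $Z_i$, and by Lemma 2 its mean is at most $20p+6p\log a$. By (6) and Lemma 1,
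$$
\mathbb E[T_g(X_0)]\le(40+12\log a)\,p\,\mathbb E[G]\le24p(3+\log a)\,\mathbb E[G].\tag{8}
$$

Apply (7) to $g\mathbf 1\{g\le a\lambda\}$ and (8) to $g\mathbf 1\{g>a\lambda\}$, and add. The law of the indices entered only through Lemma 1, so the result also holds under $\mathbb P^*$. ∎

### S.3. Proof of Theorem 1

*Step 1: the second moment of a tree.* Both choices of $H_n$ are at least $\sigma^2$ and at least $\mathbb E[m(X_0)^2]$. We claim that
$$
\mathbb E[T(X_0)^2]\le H_n,\qquad \mathbb E^*[T(X_0)^2]\le H_n.\tag{9}
$$
The argument is the same for both expectations.

By Jensen's inequality, $T^2\le T_g$ for $g(Z)=Y^2$. Apply Proposition 1 with $\lambda=\mathbb E[Y^2]$. Since $84+24\log^+x\le84\log(e+x)$ for $x\ge0$, this gives (9) with $H_n=84p\Gamma_n$.

Under (C4), rescale so that $\sigma=1$. For $\tau\ge0$ take $g(Z)=(\epsilon^2-\tau)_+$. Then
$$|T|\le\|m\|_\infty+(\tau+T_g)^{1/2}.$$
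From $\mathbb P[\epsilon^2>u]\le e^{-u/2}$ one gets $\mathbb E[G]\le2e^{-\tau/2}$ and $\mathbb E[G^2]\le8e^{-\tau/2}$. Proposition 1 with $\lambda=1/(12p)$, together with $\log^+(12pG)\le\log(12p)+G/e$, yields
$$
\mathbb E[T_g(X_0)]\le1+48p(7+\log p)e^{-\tau/2}.
$$
The choice $e^{\tau/2}=24p(7+\log p)$ gives $\tau+\mathbb E[T_g(X_0)]\le\tau+3\le\Lambda(p)$.

Bounding a leaf mean by the sum over all distinct drawn observations also gives $\mathbb E[T_g(X_0)]\le2ae^{-\tau/2}$. The choice $\tau=2\log a$ then gives $\tau+\mathbb E[T_g(X_0)]\le\Lambda(a)$. Minkowski's inequality completes the proof of (9).

*Step 2: proof of (i).* Let $\nu_i$ be the variance of $T(X_i)$ given $\mathcal D_n$ and given that $i$ is not drawn. Put $V_n=\mathbb E[\nu_1]$ and $R_n=R(m_n^{(1)})$. Under $\mathbb P^*$ the tree is independent of $Z_1$. Hence, by (9) and symmetry,
$$
V_n\le H_n,\qquad V_n+R_n=\mathbb E^*[(T(X_0)-m(X_0))^2],\qquad \mathbb E[\widehat\sigma^2_{n,\infty}]=\sigma^2+R_n.\tag{10}
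$$

The count $B_i$ is independent of $\mathcal D_n$. Given both, the Out-of-Bag tree predictions at $X_i$ are iid with mean $m_n^{(i)}(X_i)$ and variance $\nu_i$. So on $\{B_i\ge1\}$,
$$
\mathbb E[\widehat\epsilon_i^{\,2}\mid\mathcal D_n,B_i]=\big(Y_i-m_n^{(i)}(X_i)\big)^2+\nu_i/B_i,\tag{11}
$$
while $\widehat\epsilon_i=Y_i$ on $\{B_i=0\}$. With $B=B_1$ it follows that
$$
b_{n,M}=\mathbb E\Big[\frac{\mathbf 1\{B\ge1\}}B\Big]V_n+\mathbb P[B=0]\big(\mathbb E[m(X_0)^2]-R_n\big).\tag{12}
$$

Thus $b_{n,M}\le\kappa H_n$, where $\kappa=\mathbb E[1/\max\{B,1\}]$. One has
$$\frac1{\max\{B,1\}}\le\min\Big\{\frac2{B+1},\ \frac1{B+1}+\frac3{(B+1)(B+2)}\Big\}.$$
Summing against the binomial weights gives $\mathbb E[1/(B+1)]\le(\pi M)^{-1}$ and $\mathbb E[1/((B+1)(B+2))]\le(\pi M)^{-2}$. This proves the bias bound.

The risk bound follows from (9) and the variance decomposition, also used in [6],
$$R(m_{n,M})-R(m_{n,\infty})=M^{-1}\,\mathbb E\big[\mathrm{Var}(T(X_0)\mid\mathcal D_n,X_0)\big].$$

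*Step 3: consistency of the Out-of-Bag forest.* We adapt the stability argument of [16]. Fix $\mathcal D_n$ and $x$, and let $O_i$ indicate that $i$ is not drawn. Then
$$m_n^{(i)}(x)-m_{n,\infty}(x)=\mathrm{Cov}(T(x),O_i)/\pi .$$
In both resampling schemes, the covariance matrix of $(O_1,\dots,O_n)$ has diagonal entries $\pi(1-\pi)$ and equal nonpositive off-diagonal entries. Its row sums are nonnegative, so its largest eigenvalue is at most $\pi(1-\pi)n/(n-1)$. By the Cauchy–Schwarz inequality,
$$
\sum_{i=1}^n\mathrm{Cov}(T(x),O_i)^2\le\frac{n\pi(1-\pi)}{n-1}\mathrm{Var}(T(x)).
$$
Integrating, and using symmetry and (9), gives
$$
\sqrt{R_n}\le\sqrt{R(m_{n,\infty})}+\sqrt{\frac{H_n}{\pi(n-1)}} .
$$
Under the conditions of (ii), therefore, $R_n\to0$. Step 2 also gives $\kappa H_n\to0$.

*Step 4: proof of (ii).* Let $\Delta_i=m^{OOB}_{n,M}(X_i)-m(X_i)$. Conditioning as in (11) shows that $\mathbb E[\Delta_i^2]\le r_n:=R_n+\kappa H_n\to0$. Since $\widehat\epsilon_i=\epsilon_i-\Delta_i$,
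$$
\mathbb E|\widehat\sigma^2_{n,M}-\sigma^2|\le\mathbb E\Big|\frac1n\sum_{i=1}^n\epsilon_i^2-\sigma^2\Big|+2\sigma\sqrt{r_n}+r_n .
$$
The first term vanishes by the $L_1$ law of large numbers. The two special cases follow from $\sup_n\Gamma_n<\infty$ and $\Gamma_n=o(\log n)$, respectively.

*Step 5: proof of (iii).* On $\{B_i\ge2\}$ one has $\mathbb E[s_i^2\mid\mathcal D_n,B_i]=\nu_i$. Together with (11), this proves conditional unbiasedness.

Let $\beta=\mathbb P[B\ge2]$, so that $1-\beta\le\kappa$. One has $\mathbb E[\widehat\epsilon_1^{\,2}\mid B]\le\sigma^2+R_n+H_n$ and $\mathbb E|\mathbf 1\{B\ge2\}/\beta-1|=2(1-\beta)$. Hence
$$
\mathbb E|\widetilde\sigma^2_{n,M}-\widehat\sigma^2_{n,M}|\le2\kappa(\sigma^2+R_n+H_n)+\kappa H_n/\beta .
$$
This tends to $0$, because $\kappa H_n\to0$, $H_n\ge\sigma^2$ and $R_n\to0$. ∎

### S.4. Proof of Corollary 1

Let $F$ be the distribution function of $\epsilon$, which is uniformly continuous. Each interval has the form $\widehat m(X_0)+[l_n,u_n]$, and in each case $F(l_n)\to\alpha/2$ and $F(u_n)\to1-\alpha/2$ in probability. For (3) this follows from Theorem 1.

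For (4), Step 4 gives $n^{-1}\sum_i(\widehat\epsilon_i-\epsilon_i)^2\to0$ in $L_1$. By the Glivenko–Cantelli theorem, the empirical distribution function of the $\widehat\epsilon_i$ then converges uniformly to $F$ in probability, which gives the claim.

By Theorem 1(i), $\Delta=\widehat m(X_0)-m(X_0)\to0$ in probability. Given the data, the trees and $X_0$, the coverage is $F(u_n+\Delta)-F(l_n+\Delta)$. It tends to $1-\alpha$ in probability and, being bounded, in $L_1$. Taking expectations, or conditional expectations given $\mathcal D_n$, finishes the proof. ∎

### S.5. Proof of Theorem 2(i)

The upper bound is Theorem 1(i), since $\Lambda(q)\sim2\log q$. The lower bound removes points along coordinates in which they are close to the boundary. This device is known from the study of large empty boxes [17].

Let $q=\min\{a,p\}$ and $k=\lfloor q/\log q\rfloor$. If $d<k$, make no cut. By Lemma 1 this has probability at most $2k/a$. Otherwise, cut along the first coordinate into slabs containing between $k$ and $2k-1$ distinct drawn points, using only their first coordinates.

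Toss one fair coin. In each slab, select the point $c$ with the largest response on heads and the smallest on tails. For every other point $i$ of the slab, put
$$
U_i=\min\big(\{X_{ij}:j\ge2,\ X_{ij}<X_{cj}\}\cup\{1\}\big).
$$
If $U_i<1$ is attained at coordinate $j$, cut $\{x_j\le U_i\}$ away from the cell containing $X_c$. If all $U_i<1$, the resulting leaf contains only the point $c$, and it carries a fraction at least $1-\sum_iU_i$ of the mass of the slab.

Condition on the indices, the responses and all first coordinates, including that of $X_0$. For $0\le u<1$,
$$\mathbb P[U_i>u]=(1-u+u^2/2)^{p-1}\le e^{-(p-1)u/2},$$
so $\mathbb E[U_i]\le2/(p-1)$. Hence, with conditional probability at least $1-8k/(p-1)$, the two possible values of $T(X_0)$ are the largest and the smallest response in the slab of $X_0$.

The variance over the coin is a quarter of the squared difference of these two values. By the law of total variance and Jensen's inequality, for large $q$,
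$$
V_n\ge\Big(1-\frac{2k}a\Big)\Big(1-\frac{8k}{p-1}\Big)\Big(\mathbb E\max_{i\le k}\epsilon_i\Big)^2=(2+o(1))\,\sigma^2\log q .
$$

By the Cauchy–Schwarz inequality, $\mathbb E[\mathbf 1\{B\ge1\}/B]\ge(1-e^{-\pi M})^2/(\pi M)$. By (9) and (10), $\mathbb P[B=0]R_n\le e^{-\pi M}\sigma^2\Lambda(q)$. Inserting these bounds in (12) gives the result. ∎

### S.6. Proof of Theorem 2(ii)

Rescale so that $\sigma=1$.

*Step 1: a finite configuration.* This is a nested version of the rectangle system that Pach and Tardos [18] used for lower bounds on $\varepsilon$-nets, with their embedding into four coordinates.

Let $L$ be a power of two. The *vertices* are the pairs $(j,u)\in\{1,\dots,L\}\times\{0,1\}^L$. Two strings $x,y\in\{0,1\}^L$ define the *path*
$$
\gamma(x,y)=\big\{\big(j,(x_1,\dots,x_j,y_{j+1},\dots,y_L)\big):1\le j\le L\big\}.
$$

Let $\ell\in\{1,2,4,\dots,L\}$. Choose $I=\{r\ell+1,\dots,(r+1)\ell\}\subseteq\{1,\dots,L\}$ with $r$ an integer, and fix the bits outside $I$. The vertices $(j,u)$ with $j\in I$ and these fixed bits form an *$\ell$-block*. For each $\ell$, the $\ell$-blocks partition the vertices into sets of size $\ell2^\ell$, and these partitions are nested. A path that meets an $\ell$-block has exactly $\ell$ vertices in it.

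Let $\rho(x)$ be the lexicographic rank of $x$, and let $\rho'(y)$ be the lexicographic rank of $y$ read from the right. For each vertex there are integers $c_1,\dots,c_4$ such that it lies on $\gamma(x,y)$ exactly when $c_1\le\rho(x)\le c_2$ and $c_3\le\rho'(y)\le c_4$. Number the vertices by $c_5$ so that every block receives consecutive numbers.

Represent each vertex by the open unit cube centered at $(c_1,\dots,c_5,0,\dots,0)\in\mathbb R^p$. These cubes are disjoint, and each block corresponds to a slab in the fifth coordinate. The box
$$
\{z:\ z_1<\rho(x)+\tfrac12,\ z_2>\rho(x)-\tfrac12,\ z_3<\rho'(y)+\tfrac12,\ z_4>\rho'(y)-\tfrac12\}\tag{13}
$$
contains the cubes of $\gamma(x,y)$ and meets no other cube.

*Step 2: the design.* For $|t|>2$, let $\ell_L(t)$ be the largest $\ell\in\{1,2,4,\dots,L\}$ with $|t|>2^\ell$. Put $\ell_L(t)=0$ for $|t|\le2$. For $|t|>2$ one has $\ell_L(t)\ge\min\{L,\frac12\log_2|t|\}$. Hence $\mathbb E[\epsilon^2\ell_L(\epsilon)]\to\infty$ as $L\to\infty$.

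For $s=1,2,\dots$ one can therefore choose recursively powers of two $L_s\ge s+3$ and sample sizes $n_1<n_2<\cdots$ with
$$
J_s:=\mathbb E[\epsilon^2\ell_{L_s}(\epsilon)]\ge64^s,\qquad a_{n_s}=\frac1{16h_s},\qquad\text{where } h_s=\frac{2^{-s-1}}{L_s2^{L_s}} .
$$

Take disjoint cubes $Q_s\subset[0,1]^p$ of volume at most $h_s$. Place in $Q_s$ a rescaled copy of the configuration with $L=L_s$. Let $\mu$ spread mass $h_s$ uniformly over each vertex cube in $Q_s$. This uses total mass $1/2$.

Spread the other half uniformly over the rest of $[0,1]^p$, which has volume at least $1/2$. The part of $Q_s$ outside its vertex cubes then has mass at most $h_s$.

*Step 3: a tree with a large second moment.* Let $n=n_s$, so that $dh_s\le1/16$. Call a distinct drawn observation $i$ *marked* if $X_i$ lies in a vertex cube of $Q_s$ and $|Y_i|>2$. Let $K_i$ be the $\ell_{L_s}(Y_i)$-block of its vertex. Call a marked $i$ *good* if the following hold.

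- (a) No other drawn observation lies in its vertex cube, or in $Q_s$ outside the vertex cubes.
- (b) Some path through its vertex has no drawn observation in any of its other cubes.
- (c) No other marked $i'$ has $K_{i'}\supseteq K_i$.

Condition on the indices and on $Z_i$, with $i$ marked. Condition (a) fails with probability at most $2dh_s\le1/8$.

If (c) fails, then for some $\ell$ the $\ell$-block of $X_i$ contains another observation with $|Y|>2^\ell$. By Chebyshev's inequality, this has probability at most $dh_s\sum_{\ell\ge1}\ell2^\ell4^{-\ell}\le1/8$.

For (b), let $(j,u)$ be the vertex of $X_i$. The continuations of a path to higher levels, given by $x_{j+1},\dots,x_{L_s}$, form a complete binary tree of distinct vertices rooted at $(j,u)$. The continuations to lower levels, given by $y_j,\dots,y_2$, form a second such tree. Any two branches, one from each tree, combine to a path.

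So if (b) fails, one of the two trees has a minimal set of non-root vertices that meets every branch and whose cubes are all occupied. Any given $r$ cubes are all occupied by the other observations with probability at most $(dh_s)^r\le16^{-r}$.

Let $f_t$ be the sum of $16^{-|C|}$ over all minimal sets $C$ of non-root vertices meeting every branch of a binary tree of depth $t$. Then $f_0=0$ and $f_{t+1}=(1/16+f_t)^2$, so $f_t\le1/16$ for all $t$. Hence (b) fails with probability at most $1/8$, and $i$ is good with probability at least $1/2$.

By (c) and nestedness, the blocks of the good observations are disjoint. Define a tree $T^\circ$ as follows. Cut out $Q_s$, and separate the slabs of these blocks along the fifth coordinate. In the slab of a good $i$, cut out the box (13) of the first path satisfying (b). The resulting leaf contains only observation $i$ and has mass at least $h_s\ell_{L_s}(Y_i)$.

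An observation falls in a vertex cube of $Q_s$ with probability $2^{-s-1}$. Also $\mathbb E^*[d]\ge a/2$, by Lemma 1 and Jensen's inequality. Therefore
$$
\mathbb E^*[T^\circ(X_0)^2]\ge\frac a2\cdot2^{-s-1}\cdot\frac12\,h_sJ_s=2^{-s-7}J_s.\tag{14}
$$

For an upper bound, note that $a_{n_s}\le8^{L_s}$ implies $\min\{\epsilon^2,a_{n_s}\}\le4\cdot16^{\ell_{L_s}(\epsilon)}$. Thus $\Gamma_{n_s}\le2+3J_s\le4J_s$. By (9), the second moment of $T^\circ(X_0)$ is at most $336pJ_s$ under both $\mathbb P$ and $\mathbb P^*$.

*Step 4: the forest.* For $n=n_s$, let each tree use the rule $T^\circ$ with probability $J_s^{-2/3}$ and make no cut otherwise. For all other $n$, make no cut.

By Lemma 1, an uncut tree has second moment at most $2/a_n$. By the inequalities of Minkowski and Jensen, both $\sqrt{R(m_{n,\infty})}$ and $\sqrt{R_n}$ are at most
$$\sqrt{2/a_n}+J_s^{-2/3}\sqrt{336pJ_s}$$
for $n=n_s$, and at most $\sqrt{2/a_n}$ otherwise. So (C1) holds and $R_n\to0$.

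On the other hand, (10) and (14) give
$$V_{n_s}+R_{n_s}\ge2^{-s-7}J_s^{1/3}\ge2^{s-7}.$$
Put $M_n=s$ for $n_s\le n<n_{s+1}$. Since $\mathbb E[\mathbf 1\{B\ge1\}/B]\ge\pi/M$, equation (12) and (C2) yield
$$b_{n_s,s}\ge\pi_{n_s}V_{n_s}/s-R_{n_s}\to\infty .$$
As $\mathbb E[\widehat\sigma^2_{n,M}]\ge b_{n,M}$, $L_1$-consistency fails. ∎

### S.7. Proof of Theorem 2(iii)

Apply Proposition 1 under $\mathbb P^*$, with $g(Z)=\mathbf 1\{|\epsilon|<2\delta\}$ and $\lambda=1/(48p)$. This gives
$$\mathbb E^*[T_g(X_0)]\le\tfrac14+24p\big(3+\log(48p)\big)\,\mathbb P[|\epsilon|<2\delta],$$
which is at most $1/2$ for a small fixed $\delta>0$. So the leaves whose observation has $|\epsilon_i|\ge2\delta$ have expected total mass at least $1/2$.

Choose $r\in(0,1]$ such that $|m(x)-m(x')|\le\delta$ whenever $x,x'\in[0,1]^p$ and $\|x-x'\|_\infty\le r$. On such a leaf, $|T-m|\ge\delta$ within distance $r$ of $X_i$.

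The leaf meets $[0,1]^p$ in a box containing $X_i$, so this part has at least a fraction $r^p$ of its volume. If the density lies between $c_0>0$ and $c_1$, then (10) gives
$$V_n+R_n\ge c:=\frac{\delta^2r^pc_0}{2c_1}.$$
Finally, by (10) and (12),
$$
\mathbb E[\widehat\sigma^2_{n,M}]-\sigma^2\ge\mathbb E\Big[\frac{\mathbf 1\{B\ge1\}}B\Big]V_n+\mathbb P[B\ge1]\,R_n\ge\frac\pi M(V_n+R_n)\ge\frac{c\pi}M.\qquad∎
$$
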